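# Quantitative Approximation for Isotropic Neural Operators on the Sphere

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spherical Fourier neural operators and many spherical CNNs use only isotropic filters. Such filters cannot detect directions, and it has been debated whether this makes the resulting networks weaker than anisotropic ones. We show that, up to polynomial overhead, the only loss is the ability to tell a signal from its mirror image. Suppose that a Lipschitz $O(3)$-equivariant operator on band-limited signals is approximated by an arbitrary ReLU network $G$. Then it is approximated, with additional error $\epsilon$, by an isotropic neural operator consisting of one copy of $G$ and a fixed wrapper with five nonlocal layers. The size, weights and bandwidth of the wrapper are polynomial in the band limit, the number of channels, the Lipschitz constant and $1/\epsilon$. The error is uniform over all inputs, including symmetric and nearly symmetric ones. The proof rests on the fact that the wave propagator is an isotropic filter. By sending out a high-frequency wave and recalling it, a point can read the whole input in its own frame.

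## 1 Introduction

Rotation-equivariant networks on the sphere are used in weather prediction, cosmology and shape analysis. They come in two families. The first multiplies each spherical harmonic degree by a learned matrix, which amounts to convolution with a kernel that depends only on distance. It includes the spherical CNN of [7], the continuum limit of DeepSphere [4], and the spherical Fourier neural operator (SFNO) [1]. The second obtains direction-sensitive filters, at a higher cost, by using features on the rotation group or features with spin [2, 3, 8].

The usual argument for the second family is that isotropic filters have limited expressivity [3, 8]. However, Defferrard et al. [4] found isotropic networks competitive in their experiments, and suggested that anisotropic filters "might be an unnecessary price to pay". A universality theorem cannot decide between these positions, since it allows an isotropic network to be exponentially larger than the network it imitates. The relevant question is quantitative:

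> Can every equivariant operator that has a small anisotropic network also be approximated by a small isotropic network?

This paper gives an affirmative answer for $O(3)$-equivariant operators on scalar fields. It also determines the unavoidable error for operators that are only $SO(3)$-equivariant.

### 1.1 Related works

Richer spherical layers have been built from group convolutions [3], Clebsch–Gordan products [2, 11] and spin-weighted fields [8]. Spin fields were recently brought to neural operators in [14]. We know of no earlier polynomial bound for simulating such models with isotropic filters.

For finite groups, Pacini et al. [15] prove that deep equivariant networks are universal within the limits of their separation power. Delle Rose et al. [5] show that message passing based on distances separates planar point clouds. These results do not compare the size of an equivariant network with that of a given competitor. Siegel et al. [17] give approximation rates for equivariant models on sets and point clouds. For operators, bounds based on regularity alone are in general exponential [12], so we compare architectures target by target.

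Evaluating an unconstrained network in a frame chosen from the input is the idea of frame averaging [16] and canonicalization [10]. Dym, Lawrence and Siegel [6] show that such frames often cannot be chosen continuously, and remedy this with weights that vanish on degenerate frames. We use weights in the same way. Orienting a local frame by a gradient is classical in vision [13]. These methods all have access to coordinates and rotate the input explicitly, which is not an operation available to an isotropic network.

Our analytic tool is a form of Egorov's theorem, together with the correspondence between commutators and Poisson brackets (see [19]). Conjugation by the periodic wave group of the sphere is a standard device in spectral theory [18]. We prove the estimates directly because we need polynomial constants. As in [9], we implement a linear propagator by a truncated expansion and use ReLU approximation only for functions of one variable.

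### 1.2 Our results and contributions

Theorem 1 converts an arbitrary ReLU network into an isotropic neural operator. The conversion has three properties.

- The overhead in parameters is **additive and polynomial**, and the number of nonlocal layers is **five**.
- The error is measured in the supremum norm over all inputs, with **no genericity assumption**.
- The added weights are **polynomially bounded**. For a network with a polynomial Lipschitz constant, the result therefore survives discretization on a grid of polynomial size (Corollary 1).

Corollary 2 transfers polynomial approximation rates to inputs that are not band-limited.

### 1.3 Notation

- The measure $dx$ on $S^2$ has total mass one, and $d(x,y)$ is the geodesic distance. We write $\nabla$ for the spherical gradient and $\nabla_j$ for its Cartesian components.
- $P_l$ is the projection onto spherical harmonics of degree $l$. The range of $P_{\le n}=\sum_{l\le n}P_l$ on real functions is $\Pi_n$.
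- Fix $N,c\ge1$, and let $V=\Pi_N^c$ and $D=c(N+1)^2$. The standard real orthonormal harmonics identify $(V,\|\cdot\|_2)$ with Euclidean $\mathbb R^D$. The norm $\|\cdot\|_\infty$ is the maximum over points and channels.
- Let $J=\operatorname{diag}(1,1,-1)$ and $p(t)=(\cos t,\sin t,0)$. We write $v=(\alpha,\beta)\in V$, where $\alpha$ and $\beta\in\mathbb R^{D'}$ are the coefficients that are even and odd under $J$. Thus $v\circ J=(\alpha,-\beta)$.
- An operator $T$ is *equivariant* if $T(u\circ R)=T(u)\circ R$ for all $R\in O(3)$.
- $\operatorname{poly}(\cdot)$ denotes a quantity bounded by a polynomial with absolute degree and coefficients. The map $\operatorname{clip}_I$ is the projection onto an interval $I$, applied entrywise.

## 2 Wave propagation on the sphere

Let
$$\Lambda=\sqrt{-\Delta+\tfrac14}=\sum_{l\ge0}\left(l+\tfrac12\right)P_l .$$
The unitary group $e^{-it\Lambda}$ solves the half-wave equation $i\partial_t\Psi=\Lambda\Psi$. For a function $a$, regarded as a multiplication operator, put
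$$a[t]=e^{it\Lambda}\,a\,e^{-it\Lambda}.$$
This operator propagates a wave for time $t$, multiplies it by $a$, and propagates it back.

For a smooth real function $f$, let $q=|\nabla f|^2$. Where $q>0$, define
$$e=\frac{\nabla f}{|\nabla f|},\qquad \nu=x\times e,\qquad \gamma_x(t)=x\cos t+e(x)\sin t .$$
Let $R_x$ be the rotation with columns $x,e(x),\nu(x)$, so that $\gamma_x(t)=R_xp(t)$. Expressions with a factor $q$ are read as zero where $q=0$.

**Proposition 1.** *For $M,n\ge1$ and $\eta\in(0,1)$, there are $\omega,B\le\operatorname{poly}(M,n,1/\eta)$ with the following property. Let $f$ be smooth with $\|f\|_{C^3}\le M$, and set*
$$\psi=e^{i\omega f},\qquad \Psi=\omega^{-2}\Lambda^2P_{\le B}\psi .$$
*Then, for all $s,t\in\mathbb R$ and $a,b\in\Pi_n$ with $\|a\|_2,\|b\|_2\le1$,*
$$\big\|\bar\psi\,a[t]\Psi-q\,a(\gamma_x(t))\big\|_{L^2_x}\le\eta, \tag{1}$$
$$\Big\|\bar\psi\,\big[a[s],b[t]\big]\Lambda\Psi-iq\sin(t-s)\,\big(\nu\cdot\nabla a(\gamma_x(s))\big)\big(\nu\cdot\nabla b(\gamma_x(t))\big)\Big\|_{L^2_x}\le\eta. \tag{2}$$

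Here $[\cdot,\cdot]$ is the commutator and $\nu=\nu(x)$. Estimate (1) delivers to $x$ the values of $a$ along a great circle through $x$. Estimate (2) delivers products of derivatives normal to that circle. The proof is in Appendix A.

These two kinds of data determine a signal stably, up to reflection.

**Proposition 2.** *Let $s_k=2\pi k/(2N+1)$ and $s'_k=s_k+\pi/2$ for $0\le k\le2N$. For $v=(\alpha,\beta)\in V$, let $a$ and $b$ range over the components $P_lv_j$. There are linear maps of norm $\operatorname{poly}(N,c)$, independent of $v$, that send*
$$\big(a(p(s_k))\big)_{a,k}\mapsto\alpha,\qquad \Big(\sin(s'_{k'}-s_k)\,\nabla_3a(p(s_k))\,\nabla_3b(p(s'_{k'}))\Big)_{a,b,k,k'}\mapsto\beta\beta^{\top}.$$

The proof is in Appendix B.

## 3 Isotropic neural operators

We first describe informally how these propositions are used. The operators $P_l$, $\Lambda$ and $e^{it\Lambda}$ are isotropic filters. If $f$ is a pointwise function of the input $u$, an isotropic network can therefore compute the first terms in (1) and (2). By Proposition 2, a point $x$ then knows the coefficients of $u\circ R_x$, up to the reflection $J$. A pointwise network can evaluate the target $T$ on these coefficients. Since $J$ fixes the equator,
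$$T(u\circ R_x)(p(t))=T(u\circ R_xJ)(p(t))=T(u)(\gamma_x(t)). \tag{3}$$
Thus $x$ knows the desired output along its great circle.

This works only where $\nabla f$ is not small, and the gradient of a band-limited function can be exponentially small on most of the sphere. However, the great circles issued from points with a substantial gradient cover the whole sphere. A second wave carries the answers along these circles.

The architecture is as follows.

**Definition 1 (Isotropic neural operator).** An isotropic neural operator is a map $\Gamma:u=h_0\mapsto h_L$ given by
$$h_i=\sigma_i\Big(W_ih_{i-1}+\sum_{l\ge0}C_{i,l}P_lh_{i-1}+b_i\Big),\qquad 1\le i\le L .$$
Here $W_i$ and $C_{i,l}$ are real matrices, only finitely many of which are nonzero. Each $b_i$ is a constant vector, and each $\sigma_i$ is ReLU or the identity.

Layer $i$ is *nonlocal* if some $C_{i,l}\ne0$. The *depth* is $L$, the *bandwidth* is the largest degree $l$ used, and the *size* is the number of nonzero parameters. An ordinary ReLU network is a map of the same form on vectors, with all $C_{i,l}=0$.

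This is the SFNO layer of [1] without positional inputs. Every such $\Gamma$ is equivariant. A complex field is stored in two real channels, and a complex multiplier is then a real $2\times2$ matrix.

## 4 Quantitative approximation theorem

Let $K$ be an $O(3)$-invariant subset of the unit ball of $V$. Let $T:K\to V$ be equivariant, with $\|T(u)\|_\infty\le1$ on $K$. Let $G:V\to V$ be any ReLU network acting on coefficient vectors. It need not have any symmetry. Its error under input perturbations of size $\epsilon$ is
$$E_\epsilon(G)=\sup\big\{\|G(v)-T(u)\|_\infty:\ u\in K,\ v\in V,\ \|v-u\|_2\le\epsilon\big\}.$$

### 4.1 Main result

**Theorem 1.** *There is an absolute constant $C$ such that the following holds. Let $\epsilon\in(0,1)$ and $Z=c(N+1)/\epsilon$. For all $K,T,G$ as above, there is an isotropic neural operator $\Gamma$ with five nonlocal layers such that*
$$\sup_{u\in K}\|\Gamma(u)-T(u)\|_\infty\le E_\epsilon(G)+\epsilon .$$
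*Its bandwidth is at most $Z^C$, and*
$$\operatorname{size}(\Gamma)\le\operatorname{size}(G)+3\operatorname{depth}(G)+Z^C,\qquad \operatorname{depth}(\Gamma)\le\operatorname{depth}(G)+C .$$
*The operator $\Gamma$ contains one copy of $G$. All its other parameters are bounded by $Z^C$ and depend only on $N$, $c$ and $\epsilon$.*

For example, suppose that $T$ is $L_T$-Lipschitz from $\|\cdot\|_2$ to $\|\cdot\|_\infty$ on the $\epsilon$-neighborhood of $K$, and that $G$ approximates it there within $E_0$. Then $E_\epsilon(G)\le E_0+L_T\epsilon$, whatever the Lipschitz constant of $G$.

*Sketch of proof* (see Appendix C for the full proof). The network has the form
$$u\ \xrightarrow{\ \text{3 nonlocal layers}\ }\ z(x)\ \xrightarrow{\ G\ \text{pointwise}\ }\ (g_k(x))_k\ \xrightarrow{\ \text{2 nonlocal layers}\ }\ \Gamma(u).$$
We first construct a phase $f$ with substantial oscillation whenever $u$ is not nearly constant (Lemma 3). Propositions 1 and 2 then give $\alpha$ and $\beta\beta^\top$, where $u\circ R_x=(\alpha,\beta)$.

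Recovering $\pm\beta$ requires a choice of column of $\beta\beta^\top$. We assign different columns to different thin level bands of $f$, and a weight $w$ records whether the choice is valid (Lemma 4). This is why one copy of $G$ suffices.

By (3), the values $g_k(x)$ approximate $T(u)$ along $\gamma_x$. Every point $y$ is close to a set of these circles with inverse polynomial weight (Lemma 5). The adjoint of (1) forms a weighted average of the values that reach $y$ (Lemma 6). Apart from $G$, all nonlinearities reduce to functions of one variable. ∎

**Remark 1 (Anisotropic competitors).** The discretized forward pass of a ReLU group-convolutional network is a ReLU network on $V$, with size proportional to its operation count. Theorem 1 therefore applies to it, as it does to fully connected networks.

**Remark 2 (Reflections).** Suppose that $T$ is only $SO(3)$-equivariant, and let $T^\flat(u)=T(u\circ J)\circ J$. Every isotropic $\Gamma$ satisfies $\Gamma^\flat=\Gamma$. Its error is therefore at least
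$$\tfrac12\sup_{u\in K}\|T(u)-T^\flat(u)\|_\infty .$$
The operator $(T+T^\flat)/2$ is equivariant. Applying Theorem 1 to it and to $(G+G^\flat)/2$ attains this lower bound up to $E_\epsilon(G)+\epsilon$.

### 4.2 Finite grids and general inputs

Partition $S^2$ into cells of diameter at most $h$, and choose a node in each cell. Let $\Gamma_h$ be obtained from $\Gamma$ by replacing the integral that defines each $P_l$ with the area-weighted sum over the nodes.

**Corollary 1.** *For the operator of Theorem 1,*
$$\sup_{u\in K}\|\Gamma_h(u)-\Gamma(u)\|_\infty\le\operatorname{poly}(Z)\,(1+\operatorname{Lip}G)^2\,h .$$

The band limit on the input can be removed with one more nonlocal layer.

**Corollary 2.** *Let $s>0$. Let $\mathcal T$ be a Lipschitz equivariant operator on $L^2(S^2;\mathbb R^c)$ that maps the unit ball of $H^s$ into a bounded subset of $H^s$. Suppose that, for all $N$ and $\delta$, some ReLU network of size and depth polynomial in $N$ and $1/\delta$ approximates $P_{\le N}\mathcal T$ within $\delta$ in $L^2$ on the ball of radius $2$ in $V$. Then an isotropic neural operator with six nonlocal layers and size polynomial in $1/\epsilon$ approximates $\mathcal T$ within $\epsilon$ in $L^2$, uniformly on the unit ball of $H^s$.*

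Both proofs are in Appendix D.

## 5 Discussion

Theorem 1 rules out a superpolynomial advantage of anisotropic ReLU networks in approximating Lipschitz equivariant operators on band-limited scalar fields. It does not rule out a polynomial advantage. Our exponent $C$ is large, and we have not optimized it or the number of nonlocal layers. The theorem also says nothing about training.

The construction uses hidden frequencies far above the band limit of the input. It stores a direction in the phase of a scalar wave, where an anisotropic network would store it in an extra group variable. We do not know whether a hidden bandwidth of $O(N)$ suffices.

# Appendix

## A Proof of Proposition 1

All operator identities are understood on smooth functions. Let $X_j$ be multiplication by $x_j$, and let $Y_j=i[\Lambda,X_j]$.

**Lemma 1.** *The $Y_j$ are commuting contractions, and*
$$X_j[t]=X_j\cos t+Y_j\sin t,\qquad Y_j\Lambda=-i\nabla_j+\tfrac i2X_j, \tag{4}$$
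$$\big[X_j[s],X_k[t]\big]\Lambda=i\sin(t-s)\,(\delta_{jk}-X_jX_k-Y_jY_k). \tag{5}$$

*Proof.* Multiplication by $x_j$ maps harmonics of degree $l$ into degrees $l\pm1$. Write $X_j=X_j^++X_j^-$ accordingly. Then $Y_j=i(X_j^+-X_j^-)$ and $X_j[t]=e^{it}X_j^++e^{-it}X_j^-$, which gives the first identity. In particular, the operators $Y_j=X_j[\pi/2]$ are commuting contractions.

We also have $[\Lambda,[\Lambda,X_j]]=X_j$. Since $\Delta x_j=-2x_j$,
$$2X_j-2\nabla_j=[\Lambda^2,X_j]=2[\Lambda,X_j]\Lambda+X_j=-2iY_j\Lambda+X_j .$$
This is the second identity. Taking the commutator of $X_j$ with $Y_k\Lambda$ now gives
$$[X_j,Y_k]\Lambda+iY_kY_j=i(\delta_{jk}-X_jX_k).$$
Hence $[X_j,Y_k]$ is symmetric in $j$ and $k$. It follows that $[X_j[s],X_k[t]]=\sin(t-s)[X_j,Y_k]$, which proves (5). ∎

A *letter* is an operator $A_{\zeta,t}=(\zeta\cdot x)[t]$, where $\zeta\in\mathbb C^3$ has orthonormal real and imaginary parts and the dot product is bilinear. A letter is a contraction because $|\zeta\cdot x|\le1$. Its *symbol* is the function $x\mapsto\zeta\cdot\gamma_x(t)$. A *word* is a formal product of letters, possibly empty. Its symbol is the product of their symbols.

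**Lemma 2.** *For $\eta_0\in(0,1)$, there are $\omega,B\le\operatorname{poly}(M,n,1/\eta_0)$ such that every word $W$ of length at most $2n$, with symbol $\sigma_W$, satisfies*
$$\|W\Psi-\sigma_Wq\psi\|_2\le\eta_0 .$$

*Proof.* Fix $\delta\in(0,1)$ and $\omega\ge1$. In this proof, $\lesssim$ hides a factor $\operatorname{poly}(M,n,1/\delta)$ that is independent of $\omega$. For smooth $g$,
$$(\omega^{-2}\Lambda^2-q)(g\psi)=\omega^{-2}\left(\tfrac14g-\Delta g-2i\omega\nabla f\cdot\nabla g-i\omega g\Delta f\right)\psi . \tag{6}$$

Let $\phi$ be smooth and supported in $\{q\ge\delta^2\}$. For $\xi>0$, take $g=\phi/(q+\xi)$. Then $\|g\|_{C^2}\lesssim\|\phi\|_{C^2}/(1+\xi)$, so (6) gives
$$\big\|(\omega^{-2}\Lambda^2+\xi)(g\psi)-\phi\psi\big\|_2\lesssim\frac{\|\phi\|_{C^2}}{\omega(1+\xi)} .$$
Applying the contraction $\xi(\omega^{-2}\Lambda^2+\xi)^{-1}$ yields
$$\Big\|\Big(\frac{\xi}{q+\xi}-\xi(\omega^{-2}\Lambda^2+\xi)^{-1}\Big)\phi\psi\Big\|_2\lesssim\frac{\|\phi\|_{C^2}}{\omega(1+\xi)} .$$
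Now use the formula $\sqrt y=\pi^{-1}\int_0^\infty\xi^{-1/2}\big(1-\frac{\xi}{y+\xi}\big)\,d\xi$, once for $\omega^{-2}\Lambda^2$ and once for $q$. We obtain
$$\|(\omega^{-1}\Lambda-|\nabla f|)\phi\psi\|_2\lesssim\omega^{-1}\|\phi\|_{C^2}.$$

Replace $\phi$ by $\phi/|\nabla f|$ in this estimate and apply $Y_j$. By (4), the function $\omega^{-1}Y_j\Lambda(\phi\psi/|\nabla f|)$ differs from $e_j\phi\psi$ by $\lesssim\omega^{-1}\|\phi\|_{C^2}$. Hence
$$\|(Y_j-e_j)\phi\psi\|_2\lesssim\omega^{-1}\|\phi\|_{C^2}.$$
By (4) again, the same estimate holds for any letter minus its symbol.

Symbols of letters have modulus at most one. By the Leibniz rule, multiplying $\phi$ by at most $2n$ of them increases its $C^2$ norm by a factor $\lesssim1$. We replace the letters of $W$ by their symbols one at a time, from right to left. The remaining letters are contractions, so
$$\|(W-\sigma_W)\phi\psi\|_2\lesssim\omega^{-1}\|\phi\|_{C^2}. \tag{7}$$

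Take $\phi=q\,\chi(q/\delta^2)$, where $\chi:\mathbb R\to[0,1]$ is a fixed smooth function equal to $0$ below $1$ and to $1$ above $2$. Then $|\phi-q|\le2\delta^2$ and $\|\phi\|_{C^2}\lesssim1$. Moreover, (6) with $g=1$ gives
$$\|\Psi-q\psi\|_2\le\|(\omega^{-2}\Lambda^2-q)\psi\|_2+B^{-1}\|\nabla(q\psi)\|_2\lesssim\omega^{-1}+\omega/B .$$
Together with (7), this shows that
$$\|W\Psi-\sigma_Wq\psi\|_2\le4\delta^2+\operatorname{poly}(M,n,1/\delta)\,(\omega^{-1}+\omega/B).$$
Choose $\delta$, then $\omega$, then $B$. ∎

*Proof of Proposition 1.* First let $a=(\zeta\cdot x)^l$ and $b=(\zeta'\cdot x)^{l'}$ with $l,l'\le n$. Then $a[t]$ is a word with symbol $a(\gamma_x(t))$, so (1) holds with error $\eta_0$.

For (2), put $A=A_{\zeta,s}$ and $A'=A_{\zeta',t}$. The operator $[A^l,A'^{\,l'}]\Lambda$ is the sum, over $0\le j<l$ and $0\le k<l'$, of
$$W_1[A,A']W_2\Lambda=W_1\big([A,A']\Lambda\big)W_2+W_1[A,A']\,[W_2,\Lambda],$$
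where $W_1=A^jA'^{\,k}$ and $W_2=A'^{\,l'-1-k}A^{l-1-j}$.

By (5), $[A,A']\Lambda$ is a combination of three words. Its symbol is
$$i\sin(t-s)\big(\zeta\cdot\zeta'-(\zeta\cdot x)(\zeta'\cdot x)-(\zeta\cdot e)(\zeta'\cdot e)\big)=i\sin(t-s)(\zeta\cdot\nu)(\zeta'\cdot\nu).$$
Since $[A_{\zeta,t},\Lambda]=iA_{\zeta,t+\pi/2}$, the term $W_1[A,A'][W_2,\Lambda]$ is a combination of at most $4n$ words. Its symbol is zero because of the factor $AA'-A'A$.

Thus $[a[s],b[t]]\Lambda$ is a combination of words of length at most $2n$, whose coefficients have total modulus $\operatorname{poly}(n)$. Its symbol is
$$i\sin(t-s)\cdot l(\zeta\cdot\gamma_x(s))^{l-1}(\zeta\cdot\nu)\cdot l'(\zeta'\cdot\gamma_x(t))^{l'-1}(\zeta'\cdot\nu).$$
By Lemma 2, (2) holds with error $\operatorname{poly}(n)\eta_0$.

For the general case, let $a_\zeta=(\zeta\cdot x)^l$. This is a harmonic of degree $l$, and $\|a_\zeta\|_2^2=\int_0^1(1-y^2)^l\,dy\ge1/(l+1)$. By Schur's lemma,
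$$P_la=\frac{2l+1}{\|a_\zeta\|_2^2}\int\langle a,a_\zeta\rangle\,a_\zeta\,d\zeta,$$
where $d\zeta$ is the rotation-invariant probability measure. Every $a\in\Pi_n$ with $\|a\|_2\le1$ is therefore a superposition of such powers with total mass $\operatorname{poly}(n)$. The expressions in (1) and (2) are linear and bilinear, respectively. Taking $\eta_0=\eta/\operatorname{poly}(n)$ completes the proof. ∎

## B Proof of Proposition 2

Consider the normalized complex harmonic of degree $l$ and order $k$, where $0\le k\le l$. We use the standard values at zero of the associated Legendre functions and their derivatives.

If $l-k$ is even, the harmonic is even under $J$, and its normal derivative vanishes on the equator. Its restriction to the equator is a multiple of $e^{ikt}$, with squared modulus
$$(2l+1)\frac{(l+k-1)!!}{(l+k)!!}\,\frac{(l-k-1)!!}{(l-k)!!}\ge\frac{2l+1}{(l+k+1)(l-k+1)}\ge\frac1{l+1}.$$

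If $l-k$ is odd, the harmonic is odd under $J$ and vanishes on the equator. Its normal derivative there is a multiple of $e^{ikt}$, with squared modulus
$$(2l+1)\frac{(l+k)!!}{(l+k-1)!!}\,\frac{(l-k)!!}{(l-k-1)!!}\ge1 .$$

The discrete Fourier transform on $2N+1$ equally spaced nodes is exact for trigonometric polynomials of degree at most $N$. Hence a linear map of polynomial norm recovers $\alpha$ from the values $a(p(s_k))$. Likewise, such maps recover $\beta$ from the normal derivatives on either of the two grids. Their tensor product recovers $\beta\beta^\top$ from the products of normal derivatives.

It remains to divide by the sines. Since $2N+1$ is odd,
$$|\sin(s'_{k'}-s_k)|=\Big|\cos\frac{2\pi(k'-k)}{2N+1}\Big|\ge\sin\frac{\pi}{2(2N+1)}\ge\frac1{2N+1}. \qquad∎$$

## C Proof of Theorem 1

Fix $u\in K$, and let $\bar u=P_0u$. We have $|u(x)|\le N+1$. By Bernstein's inequality, each derivative along a great circle costs at most a factor $N$. In particular, every channel of $T(u)$ is $N$-Lipschitz. Put
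$$r_0=\frac{\epsilon}{8\sqrt D},\qquad \tau=\frac{\epsilon}{4\sqrt{D+2}},\qquad \lambda=\frac1{64(c+1)^2},\qquad E=\min\{E_\epsilon(G),2\}.$$

Steps 1–4 construct an encoder and a decoder with general nonlinearities. The final step converts them to ReLU networks.

### Step 1. The phase

**Lemma 3.** *There is a smooth function $\varrho:\mathbb R\to[0,1]$, independent of $u$, with $\|\varrho\|_{C^3}\le\operatorname{poly}(Z)$ and the following property. If $\|u-\bar u\|_2\ge r_0$, then $f=\sum_{j=1}^c\varrho(u_j)$ satisfies $\max f-\min f\ge8\lambda$.*

*Proof.* Let $\varrho_0(y)=\operatorname{dist}(y,\mathbb Z)^2$ and $F(z)=\sum_j\varrho_0(z_j)$. The function $F$ is $\sqrt c$-Lipschitz.

Any unit segment in $\mathbb R^c$ contains a piece of length $1/(c+1)$ lying in a single closed unit cube centered at a lattice point. On that piece, $F$ is a monic quadratic in arc length. Its oscillation is therefore at least $1/(4(c+1)^2)=16\lambda$.

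If $\|u-\bar u\|_2\ge r_0$, two values of $u$ are at least $r_0$ apart. Along some great circle, $u$ therefore has speed $v\ge r_0/\pi$ at some point. On an arc of length $1/(\omega_0v)$ starting at that point, the curve $\omega_0u$ stays within
$$\frac{\pi^2N^2(N+1)}{2\omega_0r_0^2}$$
of its linearization, which traces a unit segment. Choose $\omega_0=\operatorname{poly}(Z)$ so that this bound is at most $2\lambda/\sqrt c$.

Let $\varrho_1$ be a mollification of $\varrho_0$ with uniform error at most $2\lambda/c$, and set $\varrho(y)=\varrho_1(\omega_0y)$. The oscillation of $f$ is at least $16\lambda-2(2\lambda+2\lambda)=8\lambda$. ∎

We use this $f$ for every input. It satisfies $\|f\|_{C^3}\le M=\operatorname{poly}(Z)$.

Let $m=\lceil Z^{C_1}\rceil$, where $C_1$ is a sufficiently large absolute constant. Since $Z\ge2$, we may assume that each of the finitely many bounds $\operatorname{poly}(Z)$ in Steps 2–4 is at most $m^{1/4}$. None of these bounds depends on $m$. We fix $\omega$ and $B$ by Proposition 1, with $n=m$ and $\eta=m^{-25}$.

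### Step 2. The encoder

Write $u\circ R_x=(\alpha(x),\beta(x))$. Apply (1) to $a=1$, and apply (1) and (2) to the components $P_lu_j$ at the times in Proposition 2. Take real parts in (1) and imaginary parts in (2), and apply the linear maps of that proposition. This gives fields $\tilde q,\tilde\alpha,\tilde S$ whose error
$$\operatorname{err}(x)=\big|(\tilde q,\tilde\alpha,\tilde S)-q\,(1,\alpha,\beta\beta^\top)\big|$$
satisfies $\|\operatorname{err}\|_2\le m^{-24}$.

Three nonlocal layers of bandwidth $B+2N$ suffice, because
$$a[s]\,b[t]\,\Lambda\Psi=e^{is\Lambda}\,a\,e^{i(t-s)\Lambda}\,b\,\big(e^{-it\Lambda}\omega^{-2}\Lambda^3P_{\le B}\big)\psi .$$
The first of these layers also computes every $P_lu_j$ and $P_0|u|^2$.

Define
$$U=\{x:\ q(x)\ge2m^{-10},\ \operatorname{err}(x)\le m^{-12}\},\qquad (\hat\alpha,\hat S)=\frac{(\tilde\alpha,\tilde S)}{\max\{\tilde q,m^{-10}\}} .$$
By Chebyshev's inequality, the set $\{\operatorname{err}>m^{-12}\}$ has measure at most $m^{-24}$. On $U$ we have $\tilde q\ge m^{-10}$. Since $|\alpha|,|\beta|\le1$,
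$$|\hat\alpha-\alpha|\le2m^{-2},\qquad |\hat S-\beta\beta^\top|\le2m^{-2}\qquad\text{on }U. \tag{8}$$

For $1\le j\le D'$, define a candidate for $\pm\beta$ and a score for it by
$$b_j(S)=\frac{(S_{kj})_k}{\sqrt{\max\{S_{jj},\tau^2\}}},\qquad v_j(S)=\operatorname{clip}_{[0,1]}\Big(1+\frac{DS_{jj}-\operatorname{tr}S}{\tau^2}\Big).$$
Both maps are $\operatorname{poly}(Z)$-Lipschitz on $\{|S|\le2\}$. Let $d_j(x)=\operatorname{dist}(m^2f(x),\,j+D'\mathbb Z)$, and set
$$\hat\beta=\sum_j\operatorname{clip}_{[0,1]}(2-4d_j)\,b_j(\hat S),\qquad w=\sum_j(1-4d_j)_+\,v_j(\hat S).$$
At each point, at most one $d_j$ is less than $1/2$. Hence $0\le w\le1$.

Finally, put
$$r=\max\{\|u-\bar u\|_2,r_0\},\qquad \theta=\operatorname{clip}_{[0,1]}(2-r/r_0),\qquad z=\bar u+\operatorname{clip}_{[-r,r]}\big((\hat\alpha,\hat\beta)-\bar u\big).$$
Here $\bar u$ is regarded as a vector in $V$. The encoder outputs the fields $z,f,w,\theta$.

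**Lemma 4.**

(i) *If $x\in U$ and $w(x)>0$, then $z(x)$ is within $\epsilon/2$ of $u\circ R_x$ or of $u\circ R_xJ$.*

(ii) *If $\theta>0$, then $z(x)$ is within $\epsilon/2$ of $u\circ R$ for all $x$ and all $R\in O(3)$.*

*Proof.* (i) For some $j$ we have $d_j<1/4$ and $v_j(\hat S)>0$. The first inequality gives $\hat\beta=b_j(\hat S)$. The second, together with (8), gives $|\beta|^2\le D\beta_j^2+2\tau^2$. Now
$$b_j(\beta\beta^\top)=\frac{\beta_j}{\max\{|\beta_j|,\tau\}}\,\beta .$$
If $|\beta_j|\ge\tau$, this equals $\pm\beta$. Otherwise $|\beta|\le\sqrt{D+2}\,\tau=\epsilon/4$, and it is within $\epsilon/4$ of one of $\pm\beta$.

By (8), $(\hat\alpha,\hat\beta)$ is then within $\epsilon/2$ of one of $(\alpha,\pm\beta)$. Every coordinate of $(\alpha,\pm\beta)-\bar u$ lies in $[-r,r]$, so clipping does not increase this distance.

(ii) Here $r<2r_0$. Hence $|z-u\circ R|\le\sqrt D\,r+r\le\epsilon/2$. ∎

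### Step 3. Covering the sphere

Let $t_k=2\pi k/m$ for $0\le k<m$, and let
$$\kappa_y(x)=\Big(\frac{1+x\cdot y}2\Big)^m=\cos^{2m}\frac{d(x,y)}2 .$$
For $y\in S^2$, define a nonnegative measure $\mu_y$ on pairs $(x,k)$ by the density
$$w(x)\,q(x)\,\kappa_y(\gamma_x(t_k)).$$
Denote its total mass by $|\mu_y|$.

**Lemma 5.** *For every $y\in S^2$, we have $|\mu_y|+\theta\ge m^{-7}$.*

*Proof.* We may assume $\theta<1$, so that Lemma 3 applies. For a suitable sign, $\max\big(\pm(f-f(y))\big)\ge4\lambda>\pi\lambda$. Let $x_*$ maximize
$$\pm f-\lambda\,d(\cdot,y).$$
The preceding inequality shows that $x_*\ne y$. Also $x_*\ne-y$, because at $-y$ the function $-\lambda d(\cdot,y)$ has derivative $\lambda$ in every unit direction, whereas $f$ is differentiable.

Therefore $\pm\nabla f(x_*)=\lambda\nabla d(\cdot,y)(x_*)$. It follows that $|\nabla f(x_*)|=\lambda$ and that $\gamma_{x_*}$ passes through $y$. Choose $k$ with $d(\gamma_{x_*}(t_k),y)\le\pi/m$, and choose $j$ maximizing $|\beta_j(x_*)|$. Then $v_j(\beta\beta^\top)=1$ at $x_*$.

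On the ball of radius $1/m$ about $x_*$, the quantities $\nabla f$, $R_x$ and $\beta$ vary by at most $\operatorname{poly}(Z)/m$. Throughout this ball, we therefore have
$$q\ge\lambda^2/4,\qquad v_j(\beta\beta^\top)\ge3/4,\qquad d(\gamma_x(t_k),y)\le m^{-1/2}.$$
The last inequality gives $\kappa_y(\gamma_x(t_k))\ge(1-\frac1{4m})^m\ge3/4$.

Along the geodesic of length $1/(2m)$ from $x_*$ in the direction $e(x_*)$, the function $m^2f$ increases by at least $\lambda m/4\ge D'$. So this geodesic contains a point $x'$ with $d_j(x')=0$.

The ball of radius $m^{-3}$ about $x'$ lies inside the previous ball, and on it $d_j\le M/m\le1/8$. Its measure is at least $m^{-6}/10$, so its intersection with $U$ has measure at least $m^{-6}/20$. On that intersection, (8) gives $v_j(\hat S)\ge1/2$, and hence $w\ge1/4$. Consequently,
$$|\mu_y|\ge\frac{m^{-6}}{20}\cdot\frac14\cdot\frac{\lambda^2}4\cdot\frac34\ge m^{-7}. \qquad∎$$

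### Step 4. The decoder

The decoder treats each output channel separately, so we regard $T(u)$ as scalar. For a real field $h$, define
$$\mathcal D_kh(y)=\operatorname{Re}\int\kappa_y\;\big(e^{-it_k\Lambda}\Psi\big)\;\overline{e^{-it_k\Lambda}P_{\le B+m}(h\psi)}\;dx .$$
This is computed from $f$ and $h$ with two nonlocal layers. The first produces the two waves. The second integrates their product against $\kappa_y$. By the Funk–Hecke formula, this integration is an isotropic filter of bandwidth $m$, with multipliers bounded by one.

The function $\kappa_ye^{-it_k\Lambda}\Psi$ has degree at most $B+m$. The projection can therefore be dropped, and $\mathcal D_kh(y)=\operatorname{Re}\langle\kappa_y[t_k]\Psi,h\psi\rangle$. If $|h|\le1$, then (1) and the Cauchy–Schwarz inequality give
$$\Big|\mathcal D_kh(y)-\int h\,q\,\kappa_y(\gamma_x(t_k))\,dx\Big|\le m^{-25}. \tag{9}$$
No smoothness of $h$ is needed.

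Given continuous fields $g_k:S^2\to[-1,1]$, the decoder outputs
$$\frac{\mathsf n}{\max\{\mathsf d,\,m^{-7}/2\}},\qquad \mathsf n=\sum_k\mathcal D_k(wg_k)+\theta g_0,\qquad \mathsf d=\sum_k\mathcal D_kw+\theta .$$

**Lemma 6.** *Suppose that*

(a) *$|g_k(x)-T(u)(\gamma_x(t_k))|\le E$ for all $k$, whenever $x\in U$ and $w(x)>0$;*

(b) *$|g_0(x)-T(u)(x)|\le E$ for all $x$, if $\theta>0$.*

*Then the output of the decoder is within $E+\epsilon/2$ of $T(u)$ everywhere.*

*Proof.* Fix $y$, and let $\rho=\epsilon/(4N)$. Consider the pairs $(x,k)$ with $x\in U$, $w(x)>0$ and $d(\gamma_x(t_k),y)\le\rho$. For these, (a) and the Lipschitz bound on $T(u)$ give
$$|g_k(x)-T(u)(y)|\le E+\epsilon/4 .$$

For all other pairs, this difference is at most $2$. Their total $\mu_y$-mass is at most
$$m\big(M^2e^{-m\rho^2/4}+2m^{-10}+M^2m^{-24}\big)\le\tfrac12m^{-8}.$$
The three terms account for distant points, small $q$, and large $\operatorname{err}$, respectively.

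By (9), $\big|\mathsf d-(|\mu_y|+\theta)\big|\le m^{-24}$. Using (9), (b) and $E\le2$, we obtain
$$|\mathsf n-T(u)(y)\,\mathsf d|\le\left(E+\tfrac\epsilon4\right)(|\mu_y|+\theta)+m^{-8}+2m^{-24}\le\left(E+\tfrac\epsilon4\right)\mathsf d+2m^{-8}.$$
Lemma 5 gives $\mathsf d\ge m^{-7}/2$. The error is therefore at most $E+\epsilon/4+4/m\le E+\epsilon/2$. ∎

### Final step. Conversion to ReLU

The constant $C_1$ is now fixed, so $m$, $\omega$ and $B$ are $\operatorname{poly}(Z)$. The encoder and the decoder are compositions of an absolute number of maps of two kinds:

1. Affine layers as in Definition 1, with width, bandwidth and entries bounded by $\operatorname{poly}(Z)$.
2. Entrywise functions of one variable, whose supremum and Lipschitz constant on $[-A,A]$ are $\operatorname{poly}(Z,A)$.

Indeed, products reduce to squares by $4ab=(a+b)^2-(a-b)^2$. Every reciprocal and square root has its argument truncated below at $1/\operatorname{poly}(Z)$. The variable clipping is $\operatorname{clip}_{[-r,r]}a=(a+r)_+-(a-r)_+-r$.

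We have $\|P_l\|_{\infty\to\infty}\le2l+1$. Hence, on inputs of polynomial magnitude, all intermediate fields and all Lipschitz constants in the supremum norm are $\operatorname{poly}(Z)$.

Replace each function of one variable by its piecewise linear interpolant on an interval of polynomial length, with mesh $1/\operatorname{poly}(Z)$. The interpolant is a ReLU network with one hidden layer and polynomial size and weights. Since the number of layers is bounded, this achieves any prescribed inverse polynomial accuracy. We choose the mesh so that:

- the computed field $\tilde z$ satisfies $|\tilde z-z|\le\epsilon/2$ everywhere;
- for all continuous fields $g_k$ with values in $[-1,1]$, the ReLU decoder applied to the computed $f,w,\theta$ is within $\epsilon/2$ of the decoder of Step 4.

Between the encoder and the decoder, insert
$$g_k(x)=\operatorname{clip}_{[-1,1]}\big(G(\tilde z(x))(p(t_k))\big).$$
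This consists of $G$ applied pointwise, a fixed linear map of polynomial size, and a clipping that ReLU units compute exactly.

Since $K$ is invariant, Lemma 4(i), the definition of $E_\epsilon(G)$ and identity (3) give hypothesis (a) of Lemma 6. Lemma 4(ii), applied with any $R$ such that $Rp(0)=x$, gives hypothesis (b). The total error is therefore at most $E+\epsilon$.

Only the three scalar fields $f,w,\theta$ pass alongside $G$. Their exact values are nonnegative, so applying ReLU does not increase their errors. They cost three weights per layer of $G$. Everything else has polynomial size and weights, bounded depth, and $3+2$ nonlocal layers, and is independent of $K$, $T$ and $G$. This proves Theorem 1. ∎

## D Proofs of Corollaries 1 and 2

*Proof of Corollary 1.* The kernel of $P_l$ is bounded by $2l+1$ and is $\operatorname{poly}(l)$-Lipschitz. Every field entering a nonlocal layer of $\Gamma$ is bounded by $\operatorname{poly}(Z)$. It is also Lipschitz in $x$, with constant $\operatorname{poly}(Z)(1+\operatorname{Lip}G)$. Each nonlocal layer therefore has quadrature error at most $\operatorname{poly}(Z)(1+\operatorname{Lip}G)h$.

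The discretized $P_l$ also has norm at most $2l+1$ in the supremum norm. Hence the subsequent layers amplify each error by at most $\operatorname{poly}(Z)(1+\operatorname{Lip}G)$. Summing over the five nonlocal layers gives the claim. ∎

*Proof of Corollary 2.* Constants in this proof may depend on $\mathcal T$, $s$ and $c$. On the unit ball of $H^s$,
$$\|\mathcal T(u)-P_{\le N}\mathcal T(P_{\le N}u)\|_2\le C_2N^{-s}.$$
Choose $N=O(\epsilon^{-1/s})$ so that this is at most $\epsilon/2$.

For a suitable $C_3$, the equivariant operator $T=P_{\le N}\mathcal T/(C_3(N+1))$ satisfies $\|T(u)\|_\infty\le1$ on the unit ball $K$ of $V$. Rescale the assumed network by the same factor, and call it $G$. The Lipschitz property of $\mathcal T$ gives $E_\delta(G)\le C_4\delta$.

Apply Theorem 1 with accuracy $\delta=\epsilon/(2C_3(C_4+1)(N+1))$. Then prepend the layer $P_{\le N}$ and undo the rescaling. The error is at most $\epsilon$, and the size is polynomial in $1/\epsilon$. ∎
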